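# Monotonicity as a constraint qualification for generalized equilibrium problems involving DC functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Dinh, Strodiot and Nguyen proved that a generalized equilibrium problem involving a DC function has no duality gap if each of its optimization subproblems satisfies a closedness condition. We show that monotonicity can replace this condition, even when the subproblem at the solution has an infinite duality gap. The main result concerns mixed variational inequalities with an operator $A$ on a weakly locally compact closed convex subset $K$ of a barrelled space, for instance any closed convex subset of $\mathbb R^n$. If $A$ is continuous and affine, the gap vanishes for all DC functions and all their decompositions if and only if the boundary of $K$ contains no line and $A$ is strictly monotone on every half-line in this boundary. If $A$ is monotone and hemicontinuous, the same criterion is necessary and sufficient for DC functions whose domain in $K$ is closed and which are upper semicontinuous there. For general monotone bifunctions we give two sufficient conditions, under convexity and continuity assumptions. One of them covers strongly monotone problems in reflexive Banach spaces without local compactness. The dual value need not be attained.

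**Keywords** Equilibrium problems · Duality · DC functions · Variational inequalities · Strict monotonicity

**Mathematics Subject Classification** 49N15 · 49J40 · 90C26 · 90C46

## 1 Introduction

Let $X$ be a real locally convex Hausdorff space and let $K\subset X$ be nonempty, closed and convex. This paper deals with the problem

$$(GEP)\qquad \text{Find } x\in K \text{ such that } f(x,y)+\Psi(y)\ge \Psi(x)\ \text{ for all } y\in K,$$

under the standing assumptions of Dinh, Strodiot and Nguyen [6]:

(a) $f(x,x)=0$ for $x\in K$;

(b) $f_x:=f(x,\cdot)$ is a proper, lower semicontinuous (l.s.c.) convex function on $X$ for $x\in K$;

(c) $\Psi=g-h$ on $\operatorname{dom}g$ and $\Psi=+\infty$ elsewhere, where $g,h$ are proper l.s.c. convex functions with $\operatorname{dom}g\subset\operatorname{dom}h$.

We assume that $D:=K\cap\operatorname{dom}g$ is nonempty, and we look for solutions in $D$ only. We then call $(g,h)$ a *DC pair*. An important instance of (GEP) is the mixed variational inequality, in which

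$$f(x,y)=\langle A(x),y-x\rangle \tag{1}$$

for an operator $A:K\to X^*$. The Nash–Cournot model with concave costs [15], which motivates [6], has this form with $A$ affine.

For $x\in D$ and $x^*\in\operatorname{dom}h^*$, set

$$p(x)=\inf_{y\in D}\,[f(x,y)+\Psi(y)],$$

$$L(x,x^*,u^*,v^*)=h^*(x^*)-f_x^*(u^*)-g^*(v^*)-\delta_K^*(x^*-u^*-v^*),$$

$$d(x)=\inf_{x^*\in\operatorname{dom}h^*}\ \sup_{u^*,v^*\in X^*}L(x,x^*,u^*,v^*).$$

Thus $p(x)$ is the value of a DC subproblem $(P_x)$ and $d(x)$ is the value of its dual. The primal and dual values of (GEP) are

$$\nu(P)=\sup_{x\in D}\,[p(x)-\Psi(x)],\qquad \nu(DGEP)=\sup_{x\in D}\,[d(x)-\Psi(x)].$$

This scheme, due to [6], extends those of Martínez-Legaz and Sosa [12] and Mosco [14]. One always has $\nu(DGEP)\le\nu(P)\le0$, and $\nu(P)=0$ when (GEP) is solvable. The main duality theorem [6, Theorem 4.1] gives *strong duality*, meaning $\nu(P)=\nu(DGEP)$, provided that the closedness condition

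$$(CC)\qquad \operatorname{epi}f_x^*+\operatorname{epi}g^*+\operatorname{epi}\delta_K^*\ \text{ is weak}^*\text{-closed}$$

holds at every $x$. Related duality results are given by Sun and Li [18].

Much more is now known about a single subproblem. Fang, Li and Yang [8, 9] characterized Fenchel duality for DC programs through epigraphs of conjugates. Borwein, Burachik and Yao [3] characterized the stable zero gap property for sums of convex functions by a condition weaker than (CC). Ernst and Volle [7] used boundary rays and asymptotes to describe the objectives and feasible sets of finite-dimensional convex programs that never have a gap. Scott [17] obtained qualification-free duality in $\mathbb R^n$ by modifying the dual through facial reduction. Applied to (GEP), results of this kind treat each $x$ separately.

Our aim is to use the supremum over $x$, leaving the dual problem unchanged. If $d(x_0)<p(x_0)$, we move $x_0$ slightly, and monotonicity tilts the subproblem into one that has no gap and loses almost nothing in value. The points produced in this way resemble the strictly feasible points in the stability and existence theory of variational inequalities [4, 13]. To our knowledge, the duality criteria obtained here are new.

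Sections 2 and 3 contain the tools. In Sect. 4 we first extend [6, Theorem 4.1] by allowing (CC) to fail at points that can be moved in this way. We then prove the main result, for bifunctions (1) and weakly locally compact $K$. Suppose that the boundary of $K$ contains no line and that $A$ is strictly monotone on each half-line in this boundary. Then (CC) can be deleted

- for every DC pair, if $A$ is continuous and affine;
- for every DC pair with $D$ closed and $\Psi|_D$ upper semicontinuous, if $A$ is monotone and hemicontinuous.

In barrelled spaces the boundary condition is also necessary in both cases. Section 5 gives the consequences for gap functions and optimality conditions, and Sect. 6 treats finite-dimensional variational inequalities. In Sect. 7 we prove two sufficient conditions for general monotone bifunctions whose subproblems are convex on $D$.

## 2 Preliminaries

We write $k^*$ for the conjugate of a function $k$, $\delta_K$ for the indicator function of $K$, and $\operatorname{bd}K=K\setminus\operatorname{int}K$. The recession cone of a closed convex set $C\ni0$ is $C_\infty=\bigcap_{\theta>0}\theta C$. It contains the direction of every half-line in $C$.

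We use two standard facts [19]. First, if $k_1,k_2$ are proper l.s.c. convex functions whose domains meet, then

$$\operatorname{epi}(k_1+k_2)^*=\operatorname{cl}^{w^*}(\operatorname{epi}k_1^*+\operatorname{epi}k_2^*). \tag{2}$$

If one function is continuous at a point of their common domain, the closure is superfluous and Fenchel duality holds. Second, a convex function that is finite and l.s.c. at a point agrees there with its biconjugate.

A set is *weakly locally compact* if it is locally compact in the relative weak topology. Closed convex subsets and translates of such a set inherit the property. The next lemma is classical (see [5, 11]), and we prove it in the form needed below.

**Lemma 2.1** *Let $C\ni0$ be closed, convex and weakly locally compact. There is a seminorm $\rho=\max_{i\le m}|\langle c_i,\cdot\rangle|$, with $c_i\in X^*$, such that $S:=\{y\in C\mid\rho(y)\le1\}$ is weakly compact and the following hold.*

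(i) *$\{y\in C\mid \rho(y)\le s\}\subset sS$ for $s\ge1$. If $(y_j)$ is a net in $C$ with $\rho(y_j)\to\infty$, then a subnet of $y_j/\rho(y_j)$ converges weakly to some $r\in C_\infty\setminus\{0\}$.*

(ii) *If $c\in X^*$ is positive on $C_\infty\setminus\{0\}$, there are $\mu>0$ and $\beta\ge1$ such that $\rho(y)\le\mu\langle c,y\rangle+\beta$ on $C$. In particular, $c$ is bounded below on $C$ and the sets $\{y\in C\mid\langle c,y\rangle\le s\}$ are weakly compact.*

(iii) *If $C$ contains no line, such a functional $c$ exists.*

*Proof* The existence of $\rho$ expresses local compactness at $0$.

(i) The inclusion follows from convexity. The points $y_j/\rho(y_j)$ eventually lie in $S\cap\theta C$, for each $\theta>0$. So they have a weak cluster point $r\in C_\infty$, and $\rho(r)=1$.

(ii) Otherwise there are $y_n\in C$ with $\rho(y_n)>n\langle c,y_n\rangle+n^2$. Since $c$ is bounded on each $sS$, we have $\rho(y_n)\to\infty$. Also $\langle c,y_n\rangle/\rho(y_n)<1/n$. Then (i) gives $r\in C_\infty\setminus\{0\}$ with $\langle c,r\rangle\le0$, a contradiction.

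(iii) Since $S$ is bounded, $\rho>0$ on $C_\infty\setminus\{0\}$. Let $Q=\{r\in C_\infty\mid\rho(r)=1\}$ and $T=(c_1,\dots,c_m)$. If $Q$ is empty, take $c=0$. Otherwise $\operatorname{conv}T(Q)$ is compact. It does not contain $0$: a convex combination of points of $Q$ annihilated by $T$ would be zero, and $C_\infty$ would then contain a line. Hence some linear form $\lambda$ on $\mathbb R^m$ is positive on $T(Q)$, and we take $c=\lambda\circ T$. □

Let $C$ be nonempty, closed and convex. We say that $G:C\times C\to\mathbb R$ is of *monotone type* if, for all $x,y\in C$,

- $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$;
- $G(x,\cdot)$ is convex and l.s.c.;
- $G(\cdot,y)$ is upper semicontinuous (u.s.c.) on every segment of $C$.

An *equilibrium* of $G$ on $C$ is a point $x\in C$ with $G(x,\cdot)\ge0$ on $C$.

**Lemma 2.2** [2] *Let $G$ be of monotone type on $C$. A point $x\in C$ is an equilibrium if and only if $G(y,x)\le0$ for all $y\in C$. If $C$ is weakly compact, an equilibrium exists.*

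*Remark 2.1* Let $\pi$ be a continuous convex function. If $x$ is an equilibrium of $G$ on $\{y\in C\mid\pi(y)\le R\}$ and $\pi(x)<R$, then $x$ is an equilibrium on $C$. This follows from the convexity of $G(x,\cdot)$ and $G(x,x)=0$.

An operator $A$ is *monotone* on a set if $\langle A(x)-A(y),x-y\rangle\ge0$ for all $x,y$ in it, and *strictly monotone* if the inequality is strict for $x\ne y$. It is *hemicontinuous* if it is weak\*-continuous on segments. It is *continuous affine* if $A(x)=Mx+q$, where $M:X\to X^*$ is linear and continuous for the weak\* topology of $X^*$.

## 3 Duality for the DC subproblems

If (CC) holds at $x\in D$, then $d(x)=p(x)$ by [6, Corollary 3.5]. We need one test for the failure of this equality and one more sufficient condition for it.

**Lemma 3.1** (Upper estimate of the dual value) *Let $x\in D$, $x^*\in\operatorname{dom}h^*$, $z_k\in K$ and $w_k\to0$. Then*

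$$d(x)\le h^*(x^*)+\liminf_{k\to\infty}\,[f(x,z_k)+g(z_k+w_k)-\langle x^*,z_k\rangle]. \tag{3}$$

*In particular, $d(x)\le p(x)$.*

*Proof* The Young–Fenchel inequality gives

$$L(x,x^*,u^*,v^*)\le h^*(x^*)+f(x,z_k)+g(z_k+w_k)-\langle x^*,z_k\rangle-\langle v^*,w_k\rangle .$$

Let $k\to\infty$ and take the supremum over $u^*,v^*$. For the last assertion, take $z_k=y\in D$ and $w_k=0$, and use $h^{**}=h$. □

The next result is a version of the classical zero gap theorem under local compactness and a recession condition. The argument goes back to Dieudonné [5].

**Proposition 3.1** (Duality for $(P_x)$) *Let $K$ be weakly locally compact and $x\in D$. If $f_x+\Psi$ is not bounded above on any half-line contained in $D$, then $d(x)=p(x)$.*

*Proof* We may assume that $p(x)>-\infty$. Fix $x^*\in\operatorname{dom}h^*$. For $w=(w',w'')\in X^2$ put

$$\Phi(y,w)=f(x,y+w')+g(y+w'')+\delta_K(y)-\langle x^*,y\rangle,\qquad \omega(w)=\inf_{y\in X}\Phi(y,w).$$

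The function $\Phi$ is convex and weakly l.s.c., and $\omega$ is convex. Moreover,

$$f(x,y)+\Psi(y)\le \Phi(y,0)+h^*(x^*)\quad\text{for } y\in D. \tag{4}$$

Hence $\omega(0)$ is finite and $\omega(0)+h^*(x^*)\ge p(x)$.

We show that $\omega$ is l.s.c. at $0$. Let $\alpha\in\mathbb R$, and consider nets $w_j\to0$ and $(y_j)$ with $\Phi(y_j,w_j)\le\alpha$. Apply Lemma 2.1 to $K-x$ and set $t_j=\rho(y_j-x)$.

Suppose that $t_j\to\infty$. Along a subnet, $(y_j-x)/t_j$ converges weakly to some $r\ne0$. For $s>0$ and $t_j\ge s$,

$$\Phi\Big(x+\frac{s}{t_j}(y_j-x),\frac{s}{t_j}w_j\Big)\le\Big(1-\frac{s}{t_j}\Big)\Phi(x,0)+\frac{s}{t_j}\alpha .$$

In the limit, $\Phi(x+sr,0)\le\Phi(x,0)$. So the half-line $x+\mathbb R_+r$ lies in $D$ and, by (4), $f_x+\Psi$ is bounded above on it. This contradicts the hypothesis.

Thus $(t_j)$ has a bounded subnet, and $(y_j)$ has a weak cluster point $y$. Then $\omega(0)\le\Phi(y,0)\le\alpha$, which proves lower semicontinuity.

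Consequently $\omega^{**}(0)=\omega(0)$. Since $\omega^*(u^*,v^*)=f_x^*(u^*)+g^*(v^*)+\delta_K^*(x^*-u^*-v^*)$, we obtain

$$\sup_{u^*,v^*}L(x,x^*,u^*,v^*)=h^*(x^*)+\omega(0)\ge p(x).$$

As $x^*$ was arbitrary, $d(x)\ge p(x)$. □

## 4 Strong duality for (GEP)

We begin with a condition that compares different subproblems.

**Definition 4.1** (*Dominated point*) A point $x_0\in D$ is *dominated* if for every $\epsilon>0$ there are $x\in D$ and $\ell:D\to[-\epsilon,+\infty)$ such that $\ell$ is unbounded on each half-line in $D$ and

$$f(x,y)-\Psi(x)\ge f(x_0,y)-\Psi(x_0)+\ell(y)\quad\text{for all }y\in D. \tag{5}$$

**Theorem 4.1** (Strong duality for (GEP)) *Suppose that for each $x_0\in D$, either (CC) holds at $x_0$, or $K$ is weakly locally compact and $x_0$ is dominated. Then $\nu(P)=\nu(DGEP)$.*

*Proof* Let $x_0\in D$ with $p(x_0)>-\infty$. We must show that $\nu(DGEP)\ge p(x_0)-\Psi(x_0)$. Under (CC) this follows from $d(x_0)=p(x_0)$. In the other case, (5) gives

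$$f(x,y)+\Psi(y)-\Psi(x)\ge p(x_0)-\Psi(x_0)+\ell(y)\quad\text{for all }y\in D.$$

So Proposition 3.1 applies at $x$, and

$$d(x)-\Psi(x)=p(x)-\Psi(x)\ge p(x_0)-\Psi(x_0)-\epsilon. \tag{6}$$

It remains to let $\epsilon\downarrow0$. □

Theorem 4.1 contains [6, Theorem 4.1(ii)]. Our main task is to derive domination from a verifiable property of the operator in (1).

**Definition 4.2** (*Boundary monotonicity*) The pair $(A,K)$ satisfies condition (BM) if $\operatorname{bd}K$ contains no line and $A$ is strictly monotone on each half-line contained in $\operatorname{bd}K$.

**Definition 4.3** (*Regular pair*) A DC pair is *regular* if $D$ is closed and $\Psi|_D$ is u.s.c.

For example, the pair is regular if $g$ is the sum of a continuous convex function and the indicator function of a closed convex set meeting $K$. No Slater condition is involved.

**Theorem 4.2** (Strong duality without (CC)) *Let $f$ be given by (1), let $K$ be weakly locally compact, and assume (BM). Then $\nu(P)=\nu(DGEP)$ in each of the following cases:*

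(i) *$A$ is monotone and hemicontinuous on $K$, and $(g,h)$ is a regular DC pair;*

(ii) *$A$ is continuous affine, not necessarily monotone, and $(g,h)$ is any DC pair.*

*Proof* Suppose first that $\operatorname{dom}g$ meets $\operatorname{int}K$. Then $\operatorname{epi}g^*+\operatorname{epi}\delta_K^*$ is weak\*-closed. Since $f_x$ is affine, adding $\operatorname{epi}f_x^*$ only translates this set. So (CC) holds at every $x$ and we are done.

Otherwise $\operatorname{cl}D\subset\operatorname{bd}K$. We show that each $x_0\in D$ is dominated. The set $C=\operatorname{cl}D-x_0$ is closed, convex and weakly locally compact, and it contains $0$ but no line. Take $\rho$, $S$ and a functional $c$ positive on $C_\infty\setminus\{0\}$ from Lemma 2.1, and scale $c$ so that

$$\rho(y)\le\langle c,y\rangle+\beta\quad\text{for all } y\in C, \tag{7}$$

with $\beta\ge1$. Put $B(z)=A(x_0+z)-A(x_0)$ for $z\in C$. By (BM),

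$$\langle B(r),r\rangle>0\quad\text{for all } r\in C_\infty\setminus\{0\}. \tag{8}$$

For $x=x_0+z\in D$, equality holds in (5) with

$$\ell(x_0+y)=\langle B(z),y-z\rangle-\langle A(x_0),z\rangle+\Psi(x_0)-\Psi(x_0+z).$$

It therefore suffices to find points $z_\eta\in D-x_0$, $0<\eta\le1$, with these three properties:

(α) $z_\eta\to0$ and $\limsup\Psi(x_0+z_\eta)\le\Psi(x_0)$ as $\eta\downarrow0$;

(β) $B(z_\eta)$ is positive on $C_\infty\setminus\{0\}$;

(γ) $\liminf_{\eta\downarrow0}\ \inf_{y\in C}\langle B(z_\eta),y-z_\eta\rangle\ge0$.

*Case* (i). Here $C=D-x_0$. Fix $\eta$. For $0<\theta\le\eta$, let

$$C_\theta=\{z\in\theta C\mid\langle c,z\rangle\le\eta\}.$$

These sets are weakly compact convex subsets of $C$ containing $0$, and they decrease as $\theta\downarrow0$. By Lemma 2.2 there is $\zeta_\theta\in C_\theta$ with

$$\langle B(\zeta_\theta)-\theta c,\ z-\zeta_\theta\rangle\ge0\quad\text{for all }z\in C_\theta. \tag{9}$$

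We claim that $\langle c,\zeta_\theta\rangle<\eta$ for some $\theta$. If not, let $r$ be a weak cluster point of $\zeta_\theta$ as $\theta\downarrow0$. Then $r\in C_\infty$ and $\langle c,r\rangle=\eta$. Thus $r\ne0$ and $r/2\in C_\theta$ for every $\theta$. Monotonicity and (9) give

$$\langle B(r/2)-\theta c,\ r/2-\zeta_\theta\rangle\ge0.$$

In the limit, $\langle B(r/2),r/2\rangle\le0$, contrary to (8). This proves the claim.

Choose such a $\theta$ and put $z_\eta=\zeta_\theta$. By Remark 2.1, (9) holds for all $z\in\theta C$. Taking $z=0$ and using monotonicity, we get

$$0\le\langle B(z_\eta),z_\eta\rangle\le\theta\langle c,z_\eta\rangle\le\eta.$$

Taking $z=\theta y$ with $y\in C$, we get

$$\langle B(z_\eta)-\theta c,y\rangle\ge\theta^{-1}\langle B(z_\eta),z_\eta\rangle-\langle c,z_\eta\rangle\ge-\eta .$$

Together with (7), these inequalities yield

$$\langle B(z_\eta),y-z_\eta\rangle\ge\theta\langle c,y\rangle-2\eta\ge-(\beta+2)\eta\quad\text{for all } y\in C.$$

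This proves (γ). It also proves (β), on taking $y=sr$ with $r\in C_\infty\setminus\{0\}$ and letting $s\to\infty$.

Finally, (7) gives $\rho(z_\eta/\theta)\le\eta/\theta+\beta$. By Lemma 2.1(i),

$$z_\eta\in(\eta+\theta\beta)S\subset(1+\beta)\eta S.$$

The weakly compact set $S$ is bounded, so $z_\eta\to0$ in the original topology. Property (α) now follows from regularity.

*Case* (ii). Now $B=M$ is linear. We first find $k\in D-x_0$ such that $Mk$ is positive on $C_\infty\setminus\{0\}$. If $C_\infty=\{0\}$, take $k=0$. Otherwise $C_\infty$ is generated by the weakly compact convex set

$$E=\{r\in C_\infty\mid\langle c,r\rangle=1\}.$$

Each $r\in E$ lies in $\operatorname{cl}(D-x_0)$. By (8) and the continuity of $M$, there is $k'\in D-x_0$ with $\langle Mk',r\rangle>0$. By compactness, there are $k_1,\dots,k_n\in D-x_0$ with $\max_i\langle Mk_i,r\rangle>0$ for all $r\in E$.

The compact convex set $\{(\langle Mk_i,r\rangle)_{i\le n}\mid r\in E\}$ is therefore disjoint from $-\mathbb R^n_+$. Strict separation gives $\lambda_i\ge0$ with sum $1$ such that $\sum_i\lambda_i\langle Mk_i,r\rangle>0$ on $E$. So $k=\sum_i\lambda_ik_i$ has the required property.

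Put $z_\eta=\eta k$. Then (β) is clear. Property (γ) holds because $Mk$ is bounded below on $C$, by Lemma 2.1(ii). Property (α) follows from

$$g(x_0+\eta k)\le(1-\eta)g(x_0)+\eta g(x_0+k)$$

and the lower semicontinuity of $h$.

In both cases every point of $D$ is dominated, and Theorem 4.1 applies. □

We now prove the converse. It needs neither monotonicity nor local compactness. Recall that Banach and Fréchet spaces are barrelled.

**Theorem 4.3** (Necessity of (BM)) *Let $X$ be barrelled and let $f$ be given by (1) with $A$ hemicontinuous. If (BM) fails, then for every $N>0$ there is a regular DC pair for which (GEP) has a solution and $\nu(DGEP)\le-N$.*

*Proof* We start with an observation on any half-line $a+\mathbb R_+r\subset\operatorname{bd}K$. In a barrelled space the interior of a closed convex set equals its algebraic interior. Hence there is $e\in X$ with $a+r+te\notin K$ for all $t>0$. It follows that

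$$a+sr+te\notin K\quad\text{for all }s\in\mathbb R,\ t>0. \tag{10}$$

Indeed, if such a point were in $K$, a convex combination of it with a suitable point of the half-line would put $a+r+t'e$ in $K$ for some $t'>0$. In particular, $r$ and $e$ are linearly independent. Choose $r^*\in X^*$ with $\langle r^*,r\rangle=1$, and write $\alpha(s)=\langle A(a+sr),r\rangle$. This function is continuous.

*Case 1: $A$ is not strictly monotone on a half-line $a+\mathbb R_+r\subset\operatorname{bd}K$.* There are $0\le s_1<s_2$ with $\alpha(s_1)\ge\alpha(s_2)$. So $\alpha$ attains its maximum over $[s_1,s_2]$ at some $s_0<s_2$. Replacing $a$ by $a+s_0r$ and $r$ by $(s_2-s_0)r$, we may assume that $\alpha\le\alpha(0)$ on $[0,1]$. With $e,r^*$ chosen for this half-line, define

$$g(a+sr+te)=(N-\alpha(0))s-\sqrt{st}\quad(s,t\ge0),\qquad g=+\infty\ \text{elsewhere},$$

$$h(y)=N\max\{\langle r^*,y-a\rangle-1,\,0\}.$$

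By (10), $D=a+\mathbb R_+r$, and $\Psi(a+sr)=N\min\{s,1\}-\alpha(0)s$. The pair is regular and $a$ solves (GEP).

Let $x=a+\sigma r\in D$. If $\alpha(\sigma)\le\alpha(0)$, use (3) with $x^*=Nr^*$, $z_k=a+k^3r$ and $w_k=e/k$. Up to a constant, the bracket in (3) equals $(\alpha(\sigma)-\alpha(0))k^3-k$. Hence $d(x)=-\infty$.

If $\alpha(\sigma)>\alpha(0)$, then $\sigma>1$, and

$$d(x)-\Psi(x)\le f(x,a)+\Psi(a)-\Psi(x)=-\sigma(\alpha(\sigma)-\alpha(0))-N\le-N.$$

Thus $\nu(DGEP)\le-N$.

*Case 2: $\operatorname{bd}K$ contains a line $a+\mathbb Rr$.* On $\mathbb R\times\mathbb R_+$ consider the continuous convex function

$$\varphi(s,t)=\big(\max\{\sqrt{|s|}-\sqrt t,\,0\}\big)^2=\sup_{0<\lambda\le1}\big[(1-\lambda)|s|-(\lambda^{-1}-1)t\big].$$

Set $g(a+sr+te)=\varphi(s,t)-\alpha(0)s$ for $t\ge0$, and $g=+\infty$ elsewhere. Let $h(y)=|\langle r^*,y-a\rangle|$. Then $D=a+\mathbb Rr$ and $\Psi(a+sr)=-\alpha(0)s$. Again the pair is regular and $a$ is a solution.

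Given $x=a+\sigma r$, choose $\tau\in\{-1,1\}$ with $\tau(\alpha(\sigma)-\alpha(0))\le0$. Use (3) with $x^*=\tau r^*$, $z_k=a+\tau k^3r$ and $w_k=e/k$. Up to a constant, the bracket equals

$$\tau(\alpha(\sigma)-\alpha(0))k^3-2k+1/k.$$

Hence $d\equiv-\infty$ on $D$. □

Theorems 4.2 and 4.3 together give the main result.

**Theorem 4.4** (Characterization of strong duality) *Let $X$ be barrelled, let $K$ be weakly locally compact, and let $f$ be given by (1).*

(i) *If $A$ is monotone and hemicontinuous, then $\nu(P)=\nu(DGEP)$ for every regular DC pair if and only if (BM) holds.*

(ii) *If $A$ is continuous affine, then $\nu(P)=\nu(DGEP)$ for every DC pair if and only if (BM) holds.*

The first example shows that Theorem 4.2 cannot be deduced from any condition that ensures a zero gap for all subproblems, or even just for the subproblem at a solution.

*Example 4.1* Let $X=\mathbb R^2$, $K=\mathbb R_+\times\{0\}$, $A(x)=x$ and $h=0$. Let $g(y)=-\sqrt{y_1y_2}$ on $\mathbb R^2_+$ and $g=+\infty$ elsewhere. Then $p(x)=-x_1^2$, and $0$ is the only solution. Lemma 3.1 with $z_k=(k^3,0)$ and $w_k=(0,1/k)$ gives $d(0)=-\infty$. For bifunctions (1), condition (CC) does not depend on $x$, so it fails at every point. However, $d(x)=-x_1^2$ for $x_1>0$, by Proposition 3.1. Thus $\nu(P)=\nu(DGEP)=0$, and the dual value is not attained.

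The next two examples show that the remaining hypotheses of Theorem 4.2 cannot simply be omitted.

*Example 4.2* (*Regularity*) Let $X=\mathbb R^3$, $K=\mathbb R^2_+\times\{0\}$ and $A(x)=(x_1^3-x_2,\ x_1+x_2^3,\ x_3)$. This operator is strictly monotone, so (BM) holds. Let $\kappa(y)=y_1^2/y_2$ if $y_2>0$, $\kappa(y)=0$ if $y_1=y_2=0$, and $\kappa(y)=+\infty$ otherwise. Put

$$g(y)=\kappa(y)-\sqrt{y_2y_3}\quad(y_2,y_3\ge0),\qquad g=+\infty\ \text{elsewhere},\qquad h=\max\{\kappa-1,0\}.$$

Then $\Psi=\min\{\kappa,1\}$ on $D$, and $0$ is a solution. Lemma 3.1 with $x^*=0$, $z_k=(0,k^3,0)$ and $w_k=(0,0,1/k)$ gives $d(0)=-\infty$.

Let $x\in D\setminus\{0\}$, so that $x_2>0$. If $x_2>x_1^3$, the points $y=(s,1,0)$ with $s\to\infty$ show that $p(x)=-\infty$. Otherwise, taking $y=0$ gives $p(x)-\Psi(x)\le-x_1^4-\Psi(x)\le-1$, because either $x_1\ge1$ or $\kappa(x)\ge1/x_1>1$. Hence $\nu(DGEP)\le-1<\nu(P)$.

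*Example 4.3* (*Local compactness*) Let $X=\ell^2\times\ell^2$, $K=\ell^2_+\times\{0\}$ and $h=0$. Let $g$ be the indicator function of the graph of the map $(u_k)\mapsto(k^{-3}u_k)$. Take $A(x)=x+q$ with $q=((-1/k)_k,0)$. Then (BM) holds, $D=\{0\}$ and $\nu(P)=0$. Denoting the unit vectors by $e_k$, we apply Lemma 3.1 with $z_k=(k^2e_k,0)$ and $w_k=(0,e_k/k)$ and obtain $\nu(DGEP)=-\infty$.

## 5 Gap functions and optimality conditions

On $D$, put $\bar\gamma=\Psi-p$ and $\gamma=\Psi-d$, so that $0\le\bar\gamma\le\gamma$. The function $\bar\gamma$ is a gap function: it is nonnegative and its zeros are the solutions of (GEP). By [6, Theorem 5.1], which extends [1], so is $\gamma$ when (CC) holds everywhere. In Example 4.1, however, $\gamma=+\infty$ at the solution. Under (BM) and the semicontinuity assumptions below, this is repaired by passing to the l.s.c. hull of $\gamma$ on $D$, denoted by $\operatorname{cl}\gamma$.

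**Theorem 5.1** (Gap function without (CC)) *Under the assumptions of Theorem 4.2(i) or (ii), $\operatorname{cl}\gamma\le\bar\gamma$. Suppose further that $\Psi$ is l.s.c. on $D$ and that $f(\cdot,y)$ is u.s.c. on $D$ for each $y\in D$. Then $\operatorname{cl}\gamma=\bar\gamma$, and for $\bar x\in D$ the following statements are equivalent:*

(i) *$\bar x$ solves (GEP);*

(ii) *for every $\epsilon>0$, every neighborhood of $\bar x$ contains a point $x\in D$ such that for each $x^*\in\operatorname{dom}h^*$ there are $u^*,v^*\in X^*$ with $L(x,x^*,u^*,v^*)\ge\Psi(x)-\epsilon$.*

*Proof* In the proof of Theorem 4.2, either $\gamma=\bar\gamma$, or the point $x$ in (6) can be taken in any neighborhood of $x_0$, by (α). Hence $\operatorname{cl}\gamma\le\bar\gamma$.

Under the further assumptions, $\bar\gamma(x)=\sup_{y\in D}[\Psi(x)-\Psi(y)-f(x,y)]$ is l.s.c. on $D$. Since $\bar\gamma\le\gamma$, equality follows. Statement (ii) says precisely that $\operatorname{cl}\gamma(\bar x)=0$. □

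## 6 Finite-dimensional variational inequalities

In this section $X=\mathbb R^n$ and $f$ is given by (1). Local compactness is automatic. When the constraint set is allowed to vary, strong duality characterizes strict monotonicity among all continuous operators.

**Corollary 6.1** (Characterization of strict monotonicity) *Let $n\ge2$ and let $A:\mathbb R^n\to\mathbb R^n$ be continuous. The following statements are equivalent:*

(i) *$A$ is strictly monotone;*

(ii) *$\nu(P)=\nu(DGEP)$ for every nonempty closed convex set $K$ containing no line and every regular DC pair.*

*Proof* Theorem 4.2(i) shows that (i) implies (ii). Conversely, let $K$ be any half-line. Then $\operatorname{bd}K=K$, so (ii) and Theorem 4.3 force $A$ to be strictly monotone on $K$. Any two points lie on a half-line. □

**Corollary 6.2** (Affine problems on cones) *Let $K$ be a closed convex cone containing no line, and let $A(x)=Mx+q$. Then $\nu(P)=\nu(DGEP)$ for every DC pair if and only if*

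$$\langle Mr,r\rangle>0\quad\text{for all }r\in\operatorname{bd}K\setminus\{0\}.$$

*Proof* The directions of the half-lines in $K$ belong to $K$, and $K+\operatorname{int}K\subset\operatorname{int}K$. So the directions of the half-lines in $\operatorname{bd}K$ are exactly the nonzero points of $\operatorname{bd}K$. Apply Theorem 4.4(ii). □

For $K=\mathbb R^n_+$ with $n\ge2$, the condition says that every principal submatrix of $M$ of order $n-1$ is strictly copositive. For the positive semidefinite cone, it says that $\langle MR,R\rangle>0$ for every nonzero singular positive semidefinite matrix $R$.

*Remark 6.1* When $A$ is constant, (GEP) is a DC optimization problem, and (BM) says that $\operatorname{bd}K$ contains no half-line. Boundary rays are a known source of duality gaps in optimization [7], and the square-root singularity used in Theorem 4.3 is classical [16]. Theorem 4.4 identifies the operators, within its two classes, that remove this obstruction.

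## 7 Monotone equilibrium problems

We return to general bifunctions satisfying (a) and (b). The results of this section are sufficient conditions only, and they assume that the subproblems are convex on $D$. The function $\Psi$ itself may be nonconvex. The first result places no condition beyond (b) and (c) on the data outside $D$.

**Theorem 7.1** (Bounded solution set) *Let $K$ be weakly locally compact, and let $D$ be closed and contain no line. Assume that $G(x,y)=f(x,y)+\Psi(y)-\Psi(x)$ is of monotone type on $D$. If the solution set of (GEP) is nonempty and bounded, then $\nu(P)=\nu(DGEP)=0$.*

*Proof* Let $\bar x$ be a solution. Apply Lemma 2.1 to $C=D-\bar x$ to get $c$, positive on $C_\infty\setminus\{0\}$, and $\beta$ satisfying (7). Choose $R>0$ such that $\langle c,x-\bar x\rangle<R/2$ for every solution $x$. The set

$$D_R=\{y\in D\mid\langle c,y-\bar x\rangle\le R\}$$

is weakly compact. For $t>0$, Lemma 2.2 gives $x_t\in D_R$ with

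$$G(x_t,y)\ge t\langle c,y-x_t\rangle\quad\text{for all }y\in D_R. \tag{11}$$

Suppose that $\langle c,x_t-\bar x\rangle=R$ along a sequence $t\downarrow0$, and let $z$ be a weak cluster point of these $x_t$. Monotonicity gives $G(y,x_t)\le t\langle c,x_t-y\rangle$, so $G(y,z)\le0$ for all $y\in D_R$. The same inequality holds with $\bar x$ in place of $z$, and hence with $z'=(z+\bar x)/2$. By Lemma 2.2, $z'$ is an equilibrium on $D_R$. Since $\langle c,z'-\bar x\rangle=R/2$, Remark 2.1 shows that $z'$ solves (GEP). This contradicts the choice of $R$.

So $\langle c,x_t-\bar x\rangle<R$ for all small $t$, and (11) then holds for all $y\in D$. Proposition 3.1 applies at $x_t$ and gives

$$d(x_t)-\Psi(x_t)=p(x_t)-\Psi(x_t)\ge-t(\beta+R).$$

Letting $t\downarrow0$ completes the proof. □

Under strong monotonicity the geometric assumptions on $K$ can be dropped, provided that $g$ is finite and continuous on $K$.

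**Theorem 7.2** (Strongly monotone problems) *Let $X$ be a reflexive Banach space and let $K$ be any nonempty closed convex set. Assume that*

(i) *for $x,y\in K$, $f_x$ is finite on $X$ and $f(\cdot,y)$ is u.s.c. on the segments of $K$;*

(ii) *for some $m>0$, $f(x,y)+f(y,x)\le-m\|x-y\|^2$ on $K\times K$;*

(iii) *$g|_K$ and $h|_K$ are finite and continuous, and $f_x-h$ is convex on $K$ for each $x\in K$.*

*Then (GEP) has a solution and $\nu(P)=\nu(DGEP)=0$.*

*Proof* Each $f_x$ is continuous, being finite, l.s.c. and convex on a Banach space. Put $b(x,y)=f(x,y)-h(y)+h(x)$ on $K\times K$.

For a continuous convex function $\psi$ on $K$, the bifunction $G_\psi(x,y)=b(x,y)+\psi(y)-\psi(x)$ is of monotone type and has an equilibrium on $K$. To see this, fix $y_0\in K$. Since $G_\psi(y_0,\cdot)$ has a continuous affine minorant, (ii) gives $R>0$ such that $G_\psi(x,y_0)<0$ whenever $\|x-y_0\|\ge R$. Now apply Lemma 2.2 and Remark 2.1 to $\{y\in K\mid\|y-y_0\|\le R\}$. In particular, taking $\psi=g$, we see that (GEP) has a solution $\bar x$.

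Next we use the closure formula (2), as in the qualification-free calculus of [10]. Let $k=b(\bar x,\cdot)$ on $K$ and $k=+\infty$ elsewhere. Then $(k+g)^*(0)=-g(\bar x)$. By reflexivity and convexity, the closure in (2) is a norm closure. So there are $w_n^*\in\operatorname{dom}k^*$, $v_n^*\in\operatorname{dom}g^*$ and $\epsilon_n\downarrow0$ such that

$$e_n^*:=w_n^*+v_n^*\to0\ \text{ in norm},\qquad k^*(w_n^*)+g^*(v_n^*)\le-g(\bar x)+\epsilon_n.$$

The affine minorant $\ell_n=\langle v_n^*,\cdot\rangle-g^*(v_n^*)$ of $g$ therefore satisfies

$$b(\bar x,y)+\ell_n(y)\ge g(\bar x)+\langle e_n^*,y\rangle-\epsilon_n\quad\text{for all }y\in K. \tag{12}$$

We remove the error $e_n^*$ by moving $\bar x$. Let $x_n$ be an equilibrium of $G_{\ell_n}$, so that

$$b(x_n,y)+\ell_n(y)\ge\ell_n(x_n)\quad\text{for all }y\in K. \tag{13}$$

Add (12) at $y=x_n$ to (13) at $y=\bar x$. Using (ii) and $\ell_n(\bar x)\le g(\bar x)$, we get

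$$m\|x_n-\bar x\|^2\le\|e_n^*\|\,\|x_n\|+\epsilon_n.$$

Hence $x_n\to\bar x$ in norm. By (12) and continuity,

$$0\le g(x_n)-\ell_n(x_n)\le g(x_n)-g(\bar x)+b(\bar x,x_n)-\langle e_n^*,x_n\rangle+\epsilon_n\to0.$$

Finally, let $x^*\in\operatorname{dom}h^*$. Since $f_{x_n}$ is continuous, Fenchel duality and (13) give

$$\begin{aligned}\sup_{u^*}L(x_n,x^*,u^*,v_n^*)&=h^*(x^*)+\inf_{y\in K}[f(x_n,y)+\ell_n(y)-\langle x^*,y\rangle]\\&\ge\inf_{y\in K}[f(x_n,y)+\ell_n(y)-h(y)]=\ell_n(x_n)-h(x_n).\end{aligned}$$

Thus $d(x_n)-\Psi(x_n)\ge\ell_n(x_n)-g(x_n)\to0$. □

*Remark 7.1* Example 4.1 with $A=0$ shows that boundedness of the solution set cannot be omitted from Theorem 7.1. Next, take $X=\mathbb R^2$, $A(x)=x$ and $K$ a line in Case 2 of the proof of Theorem 4.3. This shows that lines must be excluded in Theorem 7.1, and that the convexity of $f_x-h$ cannot be omitted from Theorem 7.2. Example 4.3 shows that Theorem 7.2 can fail when $g$ is not finite on $K$.
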